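\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{[\![#1]\!]}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem*{ill*}{Illustration}
\newtheorem*{rem*}{Remark}

\title{Rare event prediction by online temporal difference learning\\ in polynomial time and linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares temporal difference learning (LSTD) can estimate the statistics of an exponentially rare event to relative accuracy from polynomially many short trajectories. To do so it stores an empirical transition matrix and solves an exponentially ill-conditioned linear system. Online TD stores only a vector, but its running time grows with the timescale of the event. We show that this slowdown can be removed. For Markov chains with $n$ states, we give a gradient TD method that reads each sample once, stores $O(n)$ numbers, and performs $O(1)$ amortized operations per sample. It attains the relative error of LSTD at every state after a burn-in that is polynomial in $n$, linear in the variance bound of Cheng and Weare, and only \emph{logarithmic} in the timescale. We assume neither reversibility, nor fast mixing, nor a small number of metastable states. In contrast, TD(0) can need exponentially many samples under every step size schedule, with or without momentum, averaging or variance reduction. The proof shows that a random spanning tree of observed transitions makes the Bellman equation polynomially well conditioned. We also obtain an online method for the optimal control of rare events.
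\end{abstract}

\section{Introduction}

Some of the most important properties of a stochastic system concern things that it almost never does: a molecule changes shape, a storm reaches record strength, a controller fails. Direct simulation estimates such a property only after waiting for the event many times. Cheng and Weare \cite{CW} showed that this wait is statistically unnecessary. For finite Markov chains with local transitions, the relative asymptotic variance of least-squares temporal difference learning (LSTD) is polynomial in the number of states, even when the event is exponentially rare.

That result concerns a batch estimator, which in the tabular setting amounts to estimating the whole transition matrix. In reinforcement learning, temporal difference (TD) methods are mostly used online. Cheng and Weare point out that online TD converges very slowly in precisely the regime they study, and they leave the analysis of faster iterative schemes open. The exponential cost that was removed from the data thus seems to return in the iteration. This paper addresses the resulting question: \emph{can a method that stores only a few vectors, and uses each sample only once, predict a rare event in far less time than the event takes to occur?} We prove that it can.

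Consider a Markov chain $X_t$ on $[n]=\{1,\dots,n\}$, $n\ge3$, with transition matrix $P$ and reward function $R\ge0$. Let $T=\min\{t\ge0:X_t\notin D\}$ be the escape time from a set $D\subset[n]$, which we assume is almost surely finite. We wish to estimate
\[
u(i)=\E_i\Big[\sum_{t=0}^{T}R(X_t)\Big],\qquad i\in D,
\]
with small relative error. Mean first passage times and committors (probabilities of escaping through a given set of states) are of this form.

\subsection{Batch and online temporal difference learning}\label{sec:setup}

Fix a lag time $\tau\ge1$ and a distribution $\mu$, possibly unknown, that charges every state of $D$. The data are independent \emph{samples} $(k,\ell,\rho)$, where
\[
k=X_0\sim\mu,\qquad \ell=X_{\tau\wedge T},\qquad 
\rho=\sum_{t<\tau\wedge T}R(X_t)+R(\ell)\one_{\{\ell\notin D\}} .
\]
The terminal reward is included in $\rho$, so we regard every vector indexed by $D$, including $u$, as zero outside $D$. Put $S(i,j)=\prob_i[X_{\tau\wedge T}=j]$ and $b(i)=\E_i[\rho]$, and let $S_D$ be the restriction of $S$ to $D$. The Bellman equation reads
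\begin{equation}\label{eq:bellman}
(I-S_D)u=b .
\end{equation}
We write $G=(I-S_D)^{-1}$.

LSTD \cite{BB} solves \eqref{eq:bellman} with $S$ and $b$ replaced by empirical averages. With $M$ samples, its error at $i$ is asymptotically normal with variance $\sigma_i^2/M$, where \cite[Theorem 1]{CW}
\begin{equation}\label{eq:sigma}
\sigma_i^2=\E\Big[\frac{G(i,k)^2}{\mu(k)^2}\big(\rho+u(\ell)-u(k)\big)^2\Big].
\end{equation}
The empirical matrix may have of order $n^2$ entries. Online TD(0) \cite{Sutton} stores a single vector $f$ and, after each sample, adds a multiple of $\rho+f(\ell)-f(k)$ to $f(k)$.

\subsection{Our contributions}

We first show that tuning TD(0) cannot answer our question. Call a method an \emph{oblivious linear scheme} if it has the following form. It keeps finitely many vectors, all initially zero. After each sample it replaces each of them by a linear combination of $\rho e_k$ and of the vectors $f$, $f(k)e_k$ and $f(\ell)e_k$, with $f$ ranging over the stored vectors. The coefficients may depend on $n$ and on time, but not on the data. This class contains TD(0) with any deterministic step sizes, as well as its variants with momentum, iterate averaging, frozen targets, recentering, or a gradually increased discount factor.

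For $p\in[1/4,3/4]$, consider the walk on $[n]$ that moves up with probability $p$ and down otherwise, a downward move from $1$ leaving it in place. Take $D=[n-1]$, $u(i)=\E_i[T]$, $\tau=1$ and $\mu$ uniform. The next lemma is proved in Appendix \ref{app:lower}.

\begin{lem}\label{lem:lower}
Suppose an oblivious linear scheme uses $M$ samples, and its output satisfies $\E[(\hat u(i)-u(i))^2]\le u(i)^2/4$ for all $i\in D$ and all $p\in[1/4,3/4]$. Then $M\gtrsim 3^{n/2}/\sqrt n$.
\end{lem}

On these chains the relative asymptotic variance of LSTD is $O(n^2)$, so the gap between the batch and online methods is exponential.

Our main result, Theorem \ref{thm:main}, reduces the gap to a polynomial. It gives an online method with the same order of memory and of work per sample as TD(0), whose sample size depends only logarithmically on the escape time and on the smallest value of $u$. Theorem \ref{thm:sharp} shows that the leading term of its error is that of LSTD, including the constant. Theorem \ref{thm:control} extends the polynomial guarantee from prediction to control.

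These results rest on a structural fact, Theorem \ref{thm:tree}. Suppose the occupation measure of the chain is known within a constant factor. Then one pass over a polynomial number of samples produces a spanning tree in whose coordinates \eqref{eq:bellman} has condition number $O(n^3)$, however long the escape time is. The sampling noise in these coordinates is controlled by the quantity that Cheng and Weare use to bound \eqref{eq:sigma}. The occupation measure is not known in advance, but the preconditioned iteration can learn it while the horizon is increased geometrically.

\subsection{Related work}

Variance-reduced TD attains the instance-dependent error of the batch estimator once the sample size exceeds a polynomial in the effective horizon \cite{Khamaru,LLP}. Recent minimax bounds for plain TD are also polynomial in the horizon \cite{Peng}. The horizon can be traded for a mixing assumption \cite{KB}, but a chain with several metastable states mixes exponentially slowly. Horizon-free regret bounds, such as \cite{ZZFD}, count episodes, and each episode is as long as the horizon. Li, Lan and Pananjady \cite{LLP} prove an iteration lower bound for TD-type methods on sufficiently large state spaces. Lemma \ref{lem:lower} has the same flavor and follows from the classical Chebyshev argument.

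TD has been accelerated by full matrix gains \cite{Zap}, low-rank and diagonal preconditioners \cite{ATD,TDprop}, and, for rare events, subspace iteration \cite{Strahan}. Full gains need quadratic memory, and subspace methods need one vector for each slow mode. To our knowledge, no online TD method has been proved to reach relative accuracy in linear memory with a logarithmic dependence on the timescale.

Two results from numerical linear algebra are close to ours. Cohen et al.\ \cite{Cohen} solve directed Laplacian systems with a logarithmic dependence on the mixing time, by rescaling with an approximate stationary distribution while a diagonal shift is reduced. We borrow this continuation strategy, although their algorithm has the matrix in memory. Liu, Nguyen and Yang \cite{LNY} solve integer systems of any condition number in linear working space by modular arithmetic, rereading the exact matrix many times. One could try to emulate that access by re-estimating and rounding the rows on every pass, at a polynomial multiple of the statistical cost. Our method is a stochastic approximation scheme and never estimates a transition probability.

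Several other ingredients are known. Tree preconditioners for symmetric systems go back to Vaidya \cite{Vaidya} (see also \cite{KOSZ}), and adaptive aggregation in dynamic programming goes back to \cite{BC}. Our random edge lengths are those of priority sampling \cite{DLT}. The inner iteration is a saddle point form of gradient TD \cite{GTD,LiuGTD}, whose dual variable is an occupation ratio as in \cite{DICE}, and it is recentered as in \cite{Khamaru}. Lemma \ref{lem:res} is a relative of \cite[Lemma 2]{CW} and of the comparison between nonreversible and symmetrized capacities in \cite{GL}. Logarithmic barriers for Markov decision processes appear in \cite{Ye,AKLM}.

\subsection{Notation}

We write $e_i$ for a standard basis vector, with $e_i=0$ if $i\notin D$. We write $\one_U$ for the indicator of $U$, and $\one=\one_D$. Products, quotients and inequalities of vectors are entrywise. Positive quantities $x,y$ are \emph{within a factor} $c$ if $1/c\le x/y\le c$. The letters $C,C_1,C_2,\dots$ denote absolute constants, and $x\lesssim y$ means $x\le Cy$. The Frobenius norm is $\|\cdot\|_F$.

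\section{An upper bound for online relative error}\label{sec:main}

Following \cite{CW}, for $i\in D$ and $j\ne i$ let $Q(i,j)$ be the probability that the chain with transition matrix $S$, started at $i$, reaches $j$ before returning to $i$. Set $Q(i,i)=1$. Note that $Q(i,j)\ge S(i,j)$, and define
\[
V_0=\sum_{i\in D}\ \sum_{j\ne i:\ S(i,j)>0}\frac{S(i,j)}{\mu(i)\,Q(i,j)^2}.
\]
The algorithm receives three numbers $v$, $V$ and $H$ with the following properties.

\begin{asmp}[Variance]\label{as:var}
$\sigma_i^2\le v\,u(i)^2$ for all $i\in D$, and $V\ge\max\{n,v,V_0\}$.
\end{asmp}

\begin{asmp}[Range]\label{as:range}
$H\ge n$, and $\E_i[T]\le H$ and $1/H\le u(i)\le1$ for all $i\in D$.
\end{asmp}

These assumptions only name parameters. Whenever $u>0$, they hold for some $v,V,H$ after $R$ is rescaled. In a rare event problem $H$ is enormous, while $v$ and $V$ are often moderate.

\begin{thm}\label{thm:main}
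Let $\eps,\delta\in(0,1/2)$. Under Assumptions \ref{as:var} and \ref{as:range}, the method of Section \ref{sec:alg} makes one pass over
\begin{equation}\label{eq:main}
O\left(\left[\frac{v}{\eps^2}+n^6V\log^2 n\,\Big(\frac1\eps+\log H\Big)\right]\log\frac{n\log H}{\delta}\right)
\end{equation}
samples, stores $O(n)$ numbers, and performs $O(1)$ amortized arithmetic operations per sample. With probability at least $1-\delta$, its output satisfies
\[
|\hat u(i)-u(i)|\le\eps\,u(i)\qquad\text{for all }i\in D.
\]
\end{thm}

The first term of \eqref{eq:main} is the sample size predicted by the central limit theorem for LSTD. The timescale enters only through its logarithm. To compare with Lemma \ref{lem:lower}, clip the output to $[1/H,1]$ and take $\delta=\eps^2/H^2$. The relative mean squared error is then at most $2\eps^2$. The chains in that lemma have $V=O(n^2)$ and $\log H=O(n)$, so the cost is polynomial.

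The agreement with LSTD extends to the constant in the leading term.

\begin{thm}\label{thm:sharp}
Let $M\ge N\ge C_3n^6V$. Under the same assumptions, a variant with the same memory and work per sample uses
\[
M+O\big(N\log n+n^6V\log^2n\,\log H\,\log(n\log H)\big)
\]
samples. There is an event $\mathcal G$ of probability at least $0.98$ such that, for all $i\in D$,
\[
\left|\,\E\big[(\hat u(i)-u(i))^2\,\big|\,\mathcal G\big]^{1/2}-\frac{\sigma_i}{\sqrt M}\right|\lesssim\frac{n^6V}{N}\,u(i).
\]
\end{thm}

With $N=M^{3/4}$, both the remainder and the extra samples are of lower order in $M$.

The rare event setting of \cite{CW} has three hypotheses: $\mu$ is at least a constant multiple of $1/n$; the transitions of probability at least a constant $c$ lead from every state of $D$ to every state; and transition probabilities have Gaussian tails in the resulting graph distance. For fixed $\tau$, Theorem 2 of \cite{CW} and its proof bound both $\sigma_i^2/u(i)^2$ and $V_0$ by $O(n^3)$. Connectivity gives $\E_i[T]\le\tau nc^{-n}$ and $u(i)\ge c^n\max R$, so $\log H=O(n)$ after rescaling. This yields the following consequence.

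\begin{cor}
In the setting of \cite[Theorem 2]{CW}, with $\tau$ fixed and $R\ne0$, an online method with $O(n)$ memory attains relative error $\eps$ at every state with high probability. Up to logarithmic factors, it uses $O(n^3/\eps^2+n^9/\eps+n^{10})$ samples and operations.
\end{cor}

Theorem \ref{thm:main} also covers dense chains. If $\tau=1$, $\mu$ is uniform, and every nonzero transition probability is at least $p_{\min}$, then we may take $V=n^2/p_{\min}^2$. In fact $V_0$ is polynomial whenever $1/\mu$ is polynomial and LSTD has polynomial relative variance for every reward.

\begin{prop}\label{prop:tight}
Let $\tau=1$, and let $v^*$ be the supremum of $\sigma_i^2/u(i)^2$ over all rewards $R\ge0$ and all $i\in D$ with $u(i)>0$. Then
\[
v^*\le V_0\le4n^2\Big(v^*+\max_{i\in D}1/\mu(i)\Big).
\]
\end{prop}

The first inequality is that of \cite{CW}. We prove Proposition \ref{prop:tight} in Appendix \ref{app:Q}, and Theorems \ref{thm:main} and \ref{thm:sharp} in Appendix \ref{app:main}.

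\section{The algorithm}\label{sec:alg}

\begin{ill*}
Take the walk of Lemma \ref{lem:lower} with $p=1/4$. The matrix $I-S_D$ has an eigenvalue of order $3^{-n}$. Multiply row $i$ by $3^{-i}$, which is roughly proportional to the time spent at $i$. Then describe $f$ by its scaled increments $\theta_i=3^{-i}(f(i)-f(i+1))$, with $\theta_0=0$. This gives
\[
3^{-i}(I-S_D)f(i)=\tfrac14(\theta_i-\theta_{i-1}),
\]
and the new matrix has condition number $O(n)$. A change in a single $\theta_i$ moves the whole metastable region $\{1,\dots,i\}$ at once. For a general chain we replace the path by a tree, and both the tree and the scales must be learned.
\end{ill*}

\noindent\textbf{A family of shorter horizons.} For $\lambda\ge0$ let
\[
A_\lambda=(1+\lambda)I-S_D,\qquad u_\lambda=A_\lambda^{-1}(b+\lambda\one),\qquad \pi_\lambda=A_\lambda^{-\tr}(1/u_\lambda).
\]
Thus $u_\lambda$ is the value function when, before each step, the process is stopped with probability $\lambda/(1+\lambda)$ and paid $1$. In particular $u_0=u$. The vector $\pi_\lambda$ is an occupation measure in which each starting state is weighted by the reciprocal of its value. This weighting is what produces relative accuracy.

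A positive vector $W$ is \emph{adapted at $\lambda$} if $\mu W$ is within a factor $16$ of $\pi_\lambda$. Given $W$ and $\lambda$, each sample defines a weight, a TD error and a random matrix:
\[
w=W(k),\qquad \Delta_\lambda(f)=\rho+\lambda+f(\ell)-(1+\lambda)f(k),\qquad \hat A=w\,e_k\big((1+\lambda)e_k-e_\ell\big)^\tr .
\]
The mean of $\hat A$ is $\bar A=\operatorname{diag}(\mu W)A_\lambda$. The constants $C_1,C_2,C_3$ below are taken sufficiently large, in that order.

\medskip\noindent\textbf{The tree.} Merge the states outside $D$ into a root $\dagger$, and join each $i\in D$ to $\dagger$ by an edge of length $1$. Read $N_0=\lceil C_1nV\rceil$ samples. For each sample, add an undirected edge $\{k,\ell\}$ of length $N_0\chi/w$, where $\chi$ is an independent uniform variable on $(0,1)$. The procedure \textsc{Tree} returns a minimum spanning tree of this multigraph.

For a tree edge $e$, let $L_e$ be its length and let $U_e\subseteq D$ be the set of states that it separates from the root. Let $\Phi$ be the square matrix with columns $L_e\one_{U_e}$. Then $f=\Phi\theta$ means that the increment of $f$ across $e$, away from the root, is $L_e\theta_e$. Put $\hat B=\hat A\Phi$ and $B=\bar A\Phi$.

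\begin{thm}\label{thm:tree}
Suppose Assumptions \ref{as:var} and \ref{as:range} hold and $W$ is adapted at $\lambda\ge0$. With probability at least $0.99$, the tree satisfies
\begin{equation}\label{eq:good}
\|B\|_F^2\lesssim n^3,\qquad \E\|\hat B\|_F^2\lesssim n^3V,\qquad \|B^{-1}r\|_2\lesssim n\|r\|_1\ \text{ for all }r,
\end{equation}
where the expectation is over a fresh sample. In particular, $B$ has condition number $O(n^3)$.
\end{thm}

The upper bounds hold because each tree edge is short compared with the reciprocal of the probability flux across its cut. The bound on $B^{-1}$ holds because no sampled edge is too short compared with the effective resistance between its ends.

\medskip\noindent\textbf{The iteration.} Given a tree, vectors $r,s$ and a sample size $N\ge n$, put $J=\lceil N/n\rceil$ and $\alpha=(C_2n^2VJ)^{-1/2}$. The procedure \textsc{Solve}$(r,s)$ starts from $\theta_0=y_0=0$ and performs, for $t=0,\dots,J-1$,
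\begin{equation}\label{eq:gtd}
\theta_{t+1}=\theta_t+\alpha\big(\hat B_t^\tr y_t-\Phi^\tr s\big),\qquad
y_{t+1}=y_t+\alpha\big(r-\hat B_t\theta_t\big).
\end{equation}
Here $\hat B_t$ is the average of $\hat B$ over $n$ fresh samples, and it is never formed as a matrix. Let $\bar\theta,\bar y$ be the averages of the iterates over $0\le t<J$. The two outputs are $\Phi\bar\theta$, which estimates $\bar A^{-1}r$, and $\bar y$, which estimates $\bar A^{-\tr}s$. We use \textsc{Solve} in two ways.

\begin{itemize}
\item \textsc{Value}$(N,M)$, for $M\ge N$, builds a tree, sets $f=0$, and performs $\lceil\log_2n\rceil+2$ rounds. In each round it computes the average $r$ of $w\Delta_\lambda(f)e_k$ over $N$ fresh samples, or over $M$ in the last round. It then adds the first output of \textsc{Solve}$(r,0)$ to $f$. It returns the final $f$.
\item \textsc{Weight}$(N,s)$ builds a tree and returns the second output of \textsc{Solve}$(0,s)$.
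\end{itemize}

To \emph{vote} on a procedure is to run it $\lceil C_3\log(n\log H/\delta)\rceil$ times on fresh samples and combine the outputs entrywise by the rule in Lemma \ref{lem:vote}. This rule plays the role of a median but needs only $O(1)$ numbers per state.

\medskip\noindent\textbf{The full method.} Let $N_1=\lceil C_3n^6V\rceil$ and $\gamma=1/(2\log_2(5n))$.
\begin{enumerate}
\item Let $\hat\mu$ be the empirical distribution of $k$ over $\lceil C_3V\log(n/\delta)\rceil$ samples, with any zero entry replaced by $1$. Set $\lambda=n$ and $W=1/((n+1)\hat\mu)$.
\item While $\lambda>0$, do the following.
\begin{enumerate}
\item Obtain $\hat u$ by a vote on \textsc{Value}$(N_1,N_1)$.
\item Obtain $\hat y$ by a vote on \textsc{Weight}$(N_1,1/\hat u)$, and replace $W$ by $W\hat y$.
\item If $\lambda\le1/(2nH^2)$, set $\lambda=0$. Otherwise multiply $\lambda$ by $1-\gamma$.
\end{enumerate}
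\item Return a vote on \textsc{Value}$(N,M)$, with $N=\lceil N_1/\eps\rceil$ and $M=N+\lceil C_3v/\eps^2\rceil$.
\end{enumerate}
The variant in Theorem \ref{thm:sharp} takes $\delta=0.01$ and replaces Step 3 by a single call to \textsc{Value}$(N,M)$.

Errors do not accumulate in Step 2. The old weights act only as a preconditioner, so the target of each new estimate does not inherit their error.

\section{Rare event control and upper bound}\label{sec:control}

Now let the transition probabilities $P(j\,|\,i,a)$ depend on an action $a$ in a finite set $\mathcal A$, and put $m=n|\mathcal A|$. A stationary policy $\varpi$ has a value function $u^\varpi$. We take $\tau=1$. Each sample consists of $k\sim\mu$, a uniformly random action $a$, and the resulting $\ell$ and $\rho$.

For $j\ne i$, consider the probability of reaching $j$ before returning to $i$ when the first action at $i$ is $a$. Let $Q(i,a,j)$ be its infimum over stationary policies, and set $Q(i,a,i)=1$.

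\begin{asmp}[Uniformity over policies]\label{as:control}
Assumption \ref{as:range} holds for every stationary policy with the same $H$. Moreover $V\ge n$ and
\[
V\ge\sum_{i\in D,\ a,\ j:\ P(j|i,a)>0}\frac{|\mathcal A|\,P(j\,|\,i,a)}{\mu(i)\,Q(i,a,j)^2}.
\]
\end{asmp}

For example, $V=m^2/p_{\min}^2$ suffices if $\mu$ is uniform and all nonzero transition probabilities are at least $p_{\min}$.

\begin{thm}\label{thm:control}
Fix $i_0\in D$ and $\eps,\delta\in(0,1/2)$. Under Assumption \ref{as:control}, there is an online method that stores $O(m)$ numbers and uses $V\cdot\operatorname{poly}(m,1/\eps,\log H,\log(1/\delta))$ samples and operations. With probability at least $1-\delta$, it returns a policy whose value at $i_0$ is within a factor $1+\eps$ of $\min_\varpi u^\varpi(i_0)$. The same holds with $\max$ in place of $\min$.
\end{thm}

\begin{proof}
\emph{Evaluating a policy.} Give each sample the importance weight $\omega=|\mathcal A|\varpi(a|k)$. Appendix \ref{app:main} proves Theorem \ref{thm:main} for weighted samples satisfying \eqref{eq:weighted}. The chain of $\varpi$ has $Q(i,j)\ge\varpi(a|i)Q(i,a,j)$, so $\E[\omega^2/(\mu(k)Q(k,\ell))^2]\le V$. For any reward, \eqref{eq:CW} and $G(i,k)R(k)\le u(i)$ give $G(i,k)|\Delta_0(u)|\le2u(i)/Q(k,\ell)$. Thus \eqref{eq:weighted} holds with $4V$ in place of both $v$ and $V$, however small the action probabilities are.

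Put $\nu_0=e_{i_0}+\frac{\eps}{4nH}\one$. The objective $\nu_0^\tr u^\varpi$ lies between $u^\varpi(i_0)$ and $(1+\eps/4)u^\varpi(i_0)$, so it is enough to optimize it within a factor $1+\eps/2$. It is a linear function of the occupation vector $x(j,a)=(\nu_0^\tr G)(j)\,\varpi(a|j)$.

The entries of $x$ can also be estimated to relative accuracy. Indeed, apply Theorem \ref{thm:main} to the reward $(e_j+\zeta\one)/(2H)$, where $0<\zeta\le1$. Its value function lies in $[\zeta/(2H),1]$. Pairing it with $2H\nu_0$ gives $(\nu_0^\tr G)(j)$, which is at least $\eps/(4nH)$, up to an error of at most $2H\zeta$. The cost depends only logarithmically on $\zeta$.

\emph{Improving a policy.} Write $\varpi(a|j)\propto e^{\vartheta(j,a)}$, let $\kappa=\eps/(6m)$, and define
\[
\Psi(\vartheta)=\pm\log(\nu_0^\tr u^\varpi)-\kappa\sum_{j,a}\log x(j,a),
\]
with the sign $+$ for minimization and $-$ for maximization. Suppose $\varpi$ is not within a factor $1+\eps/2$ of optimal, and let $x^*$ be an optimal occupation vector. For $0\le t<1$, the vector $x_t=x+t(x^*-x)$ satisfies the flow equations. It is therefore the occupation vector of the policy with parameter $\log x_t$, and
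\[
\frac{d}{dt}\Psi(\log x_t)\Big|_{t=0}\le-\frac\eps3-\kappa\sum_{j,a}\Big(\frac{x^*}{x}-1\Big)\le-\kappa\sum_{j,a}\Big(\frac{x^*}{x}+1\Big)\le-\kappa\Big\|\frac{d}{dt}\log x_t\Big|_{t=0}\Big\|_1 .
\]
Adding a constant to $\vartheta(j,\cdot)$ does not change $\Psi$. Hence $\|\nabla\Psi(\vartheta)\|_\infty\ge\kappa$.

Next we bound the curvature. Let $Z$ be the matrix on $D$ whose $j$th row is $\sum_a e^{\vartheta(j,a)}(e_j-P(\cdot\,|\,j,a))^\tr$. Then $x(j,a)=e^{\vartheta(j,a)}(\nu_0^\tr Z^{-1})(j)$. Fix all coordinates of $\vartheta$ but one, and call that one $t$. By Cramer's rule, every entry of $x$, and hence the objective, is an affine function of $e^t$ divided by $\det Z$, which is also affine in $e^t$. These affine functions are positive for every $t$, so their coefficients are nonnegative. Their logarithms therefore have second derivatives in $[0,1/4]$, and $|\partial_t^2\Psi|\le(1+\kappa m)/4\le1/2$. It follows that changing some coordinate by $\pm\kappa$ decreases $\Psi$ by at least $3\kappa^2/4$.

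Start from $\vartheta=0$. Estimate $\Psi$ within $\kappa^2/8$ at the current point and at each of these at most $2m$ neighbors. Move to a neighbor if its estimated decrease is at least $\kappa^2/2$, and stop if there is none. The search can stop only at a policy of the required quality. Each move decreases $\Psi$ by at least $\kappa^2/4$.

Initially $x\ge\eps/(4mH)$. At every policy $x\le2H$ and $1/H\le\nu_0^\tr u^\varpi\le2$. So there are $O(\kappa^{-2}\log(mH/\eps))$ moves, and we stop after that many in any case. A union bound over the calls to Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{Conclusions and future work}

The advantage of TD over Monte Carlo for rare events does not depend on storing and inverting an empirical model. The exponential ill-conditioning of the Bellman equation can be removed by a change of coordinates that is described by $O(n)$ numbers and learned from the same stream of short trajectories. The connectivity quantities that bound the variance of LSTD then also bound the running time of an online method.

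Our results separate polynomial from exponential cost. We have not optimized the factor $n^6$, and we make no claim that the method is practical with the sample sizes stated here. It is open whether linear memory requires any polynomial overhead at all. We have also assumed independent samples and a tabular representation. With neural networks, the natural question is whether nested metastable sets and their scales can be learned as features, in the role that the tree plays here.

\appendix

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Given the past, the vectors $\rho e_k$, $f(k)e_k$ and $f(\ell)e_k$ have means $\one/|D|$, $f/|D|$ and $S_Df/|D|$. By induction, $\E[\hat u]=q(S_D)\one$ for a polynomial $q$ of degree less than $M$ that does not depend on $p$. The hypothesis implies $|q(S_D)\one-u|\le u/2$.

Let $1-x$ be the Perron eigenvalue of $S_D$, and let $\nu$ be the corresponding left eigenvector, normalized to be a probability vector. Then $\nu^\tr u=1/x$. Pairing the last inequality with $\nu$ gives $|1-xq(1-x)|\le1/2$.

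The mean time $t_i$ to go from $i$ to $i+1$ satisfies $t_i=(1+(1-p)t_{i-1})/p$, with $t_0=0$. For $p=3/4$ this gives $t_i\le2$, so $x\ge x_1:=1/(2n)$. For $p=1/4$ it gives $u\ge t_{n-1}\ge3^{n-1}$, so $x\le x_0:=3^{1-n}$. Since $x$ is continuous in $p$, the polynomial $1-xq(1-x)$ is bounded by $1/2$ in absolute value on all of $[x_0,x_1]$. It has degree at most $M$ and equals $1$ at the origin. The extremal property of Chebyshev polynomials gives
\[
1\le\frac12\left(\frac{1+\sqrt{x_0/x_1}}{1-\sqrt{x_0/x_1}}\right)^{M},
\]
and hence $M\gtrsim\sqrt{x_1/x_0}\gtrsim3^{n/2}/\sqrt n$. \qed

\section{Properties of the connectivity quantities}\label{app:Q}

In this appendix $\tau=1$, and $\tilde u$ denotes $u$ extended by $R$ outside $D$. Fix $j\in D$ and $j'\ne j$ with $S(j,j')>0$. For the chain started at $j'$ and stopped at $T$, let $\beta$ be the probability of never visiting $j$, and let $c$ be the expected reward collected before any visit to $j$. Decomposing paths at their visits to $j$ gives
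\begin{equation}\label{eq:exc}
\tilde u(j')-u(j)=c-\beta u(j),\qquad G(j,j)Q(j,j')\,c\le u(j),\qquad G(j,j)Q(j,j')\,\beta\le1 .
\end{equation}
The ratio $G(i,j)/G(j,j)$ is the probability of visiting $j$ from $i$, so $G(i,j)u(j)\le G(j,j)u(i)$. Together these recover the key estimate of \cite{CW}:
\begin{equation}\label{eq:CW}
G(i,j)\,|\tilde u(j')-u(j)|\le u(i)/Q(j,j').
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
By the Bellman equation,
\[
\E_j\big[(\tilde u(X_1)-u(j))^2\big]=\E_j\big[(\rho+u(\ell)-u(j))^2\big]+R(j)^2 .
\]
With \eqref{eq:sigma} and \eqref{eq:CW}, this gives $v^*\le V_0$.

For a reward with $u(j)>0$, put $a_R=G(j,j)|\tilde u(j')-u(j)|/u(j)$. The same identity, together with $G(j,j)R(j)\le u(j)$, gives
\[
S(j,j')\,a_R^2/\mu(j)\le v^*+1/\mu(j).
\]
For $R=\one_{\{j\}}$ we have $c=0$, so $a_R=\beta G(j,j)$. For $R=\one_{\{j'\}}$ the middle relation in \eqref{eq:exc} is an equality, so $a_R=1/Q(j,j')-\beta G(j,j)$. One of these two numbers is at least $1/(2Q(j,j'))$. Each of the at most $n^2$ terms of $V_0$ is therefore at most $4(v^*+1/\mu(j))$.
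\end{proof}

\section{Proofs of main results}\label{app:main}

To cover Section \ref{sec:control}, we allow each sample to carry an importance weight $\omega>0$. This means that $k$ has law $\mu$, and that for every function $g$ the quantity $\E[\omega g(k,\ell,\rho)]$ is the mean of $g$ in the model of Section \ref{sec:setup}. The algorithm then uses $w=\omega W(k)$. We need Assumption \ref{as:var} only in the form $V\ge\max\{n,v\}$ and
\begin{equation}\label{eq:weighted}
\E\Big[\frac{\omega^2}{\mu(k)^2Q(k,\ell)^2}\Big]\le2V,\qquad
\sigma_i^2:=\E\Big[\frac{\omega^2G(i,k)^2\Delta_0(u)^2}{\mu(k)^2}\Big]\le v\,u(i)^2 .
\end{equation}
When $\omega=1$, these follow from Assumption \ref{as:var}. Indeed $Q(i,j)\le1-S(i,i)$ for $j\neq i$, so $\sum_i1/\mu(i)\le V_0$, and this bounds the contribution of $\ell=k$. In general \eqref{eq:weighted} implies $\mu\ge1/(2V)$.

Fix $\lambda\ge0$, and write $A=A_\lambda$, $\nu=1/u_\lambda$ and $\pi=\pi_\lambda$. The matrix $A^{-1}$ is nonnegative, with $A^{-1}\le G$ and $\lambda A^{-1}\one\le\one$. We also have $u_\lambda-u=\lambda A^{-1}(\one-u)$ and $\pi^\tr(b+\lambda\one)=\nu^\tr u_\lambda=|D|$. Therefore
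\begin{equation}\label{eq:basic}
0\le u_\lambda-u\le1,\qquad \nu\ge\tfrac12,\qquad \pi\le\pi_0,\qquad \lambda\,\pi^\tr\one\le n .
\end{equation}
Define $\|f\|_\pi=\pi^\tr|Af|$. Since $|f|\le A^{-1}|Af|$, this norm controls relative error:
\begin{equation}\label{eq:readout}
\sum_{i\in D}\frac{|f(i)|}{u_\lambda(i)}\le\|f\|_\pi .
\end{equation}
If $W$ is adapted at $\lambda$, then $\|f\|_\pi$ is within a factor $16$ of $\|\bar Af\|_1$.

\subsection{The flux network}

Define a flux on $D\cup\{\dagger\}$ by setting, for $i,j\in D$,
\[
F(i,j)=\pi(i)S(i,j),\qquad F(i,\dagger)=\pi(i)\big(S(i,D^{\mathrm c})+\lambda\big),\qquad F(\dagger,i)=\nu(i),
\]
and $F(\dagger,\dagger)=0$. The equation $A^\tr\pi=\nu$ says that inflow equals outflow at each state of $D$, and hence also at $\dagger$. Let
\[
\mathcal E(h)=\sum_{x,x'}F(x,x')(h(x)-h(x'))^2,\qquad d(x,x')=\sup_{h\text{ nonconstant}}\frac{(h(x)-h(x'))^2}{\mathcal E(h)} .
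\]
Then $d$ is the effective resistance in the connected network with conductances $F(x,x')+F(x',x)$. Foster's theorem \cite{Foster} states that in a connected network, the sum over edges of conductance times effective resistance is the number of vertices minus one. Thus
\begin{equation}\label{eq:foster}
\sum_{x,x'}F(x,x')\,d(x,x')\le n .
\end{equation}
Also $d(i,\dagger)\le1/\nu(i)\le2$.

Although the chain need not be reversible, this symmetric network controls the solutions of its Bellman equation.

\begin{lem}\label{lem:res}
For every $f$ with $f(\dagger)=0$ and all $x,x'\in D\cup\{\dagger\}$,
\[
|f(x)-f(x')|\le2\,d(x,x')\,\|f\|_\pi .
\]
\end{lem}

\begin{proof}
We have $f=\sum_j\pi(j)(Af)(j)\,g_j$, where $g_j=A^{-1}e_j/\pi(j)$. So it suffices to treat $g=g_j$, which has $\|g\|_\pi=1$. This function is nonnegative and satisfies
\[
\sum_{z}F(i,z)(g(i)-g(z))=\one_{\{i=j\}},\qquad i\in D.
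\]
Suppose $a=g(x)-g(x')>0$. Put $\psi(t)=\min\{(t-g(x'))_+,a\}$, and let $\Gamma$ be an antiderivative of $\psi$. Since $0\le\psi'\le1$ almost everywhere,
\[
\tfrac12(\psi(t)-\psi(s))^2\le\Gamma(t)-\Gamma(s)+\psi(s)(s-t)\qquad\text{for all }s,t.
\]
Take $s=g(i)$ and $t=g(z)$, multiply by $F(i,z)$, and sum over $i,z\in D\cup\{\dagger\}$. The terms in $\Gamma$ cancel because the flux is balanced. Since $\psi(g(\dagger))=0$, what remains is $\frac12\mathcal E(\psi\circ g)\le\psi(g(j))\le a$. Hence $a^2\le d(x,x')\,\mathcal E(\psi\circ g)\le2a\,d(x,x')$.
\end{proof}

For $U\subseteq D$, let $I_U=|\one_U(k)-\one_U(\ell)|$ indicate that a sample crosses the cut defined by $U$. Put $\phi(U)=\E[wI_U]$. If $W$ is adapted at $\lambda$, then \eqref{eq:foster} gives
\begin{equation}\label{eq:wd}
\E[w\,d(k,\ell)]\le16n .
\end{equation}

\begin{lem}\label{lem:mom}
If $W$ is adapted at $\lambda$, then for every $U\subseteq D$,
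\[
\E[w^2I_U]+\E\|\hat A\one_U\|_2^2\lesssim V(\phi(U)+n)^2,\qquad \|\bar A\one_U\|_1\lesssim\phi(U)+n .
\]
Moreover, $\E[w^2\Delta_\lambda(u_\lambda)^2]\lesssim n^4V$.
\end{lem}

\begin{proof}
Let $i\in D$ and $j\in[n]$ lie on opposite sides of the cut. We claim that
\begin{equation}\label{eq:cut}
\pi(i)Q(i,j)\le16\phi(U)+n .
\end{equation}
Let $Y$ be whichever of $U$ and $[n]\setminus U$ contains $i$. For $x\in Y\setminus\{i\}$, let $g(x)$ be the probability that the chain with matrix $S$, started at $x$, leaves $Y$ before visiting $i$. Set $g=0$ at $i$ and off $Y$. States outside $D$ are absorbing, so $g$ vanishes there too.

The vector $(S_D-I)g$ equals $-S(x,Y^{\mathrm c})$ at each $x\in(Y\cap D)\setminus\{i\}$. It is at least $Q(i,j)-S(i,Y^{\mathrm c})$ at $i$, and it is nonnegative off $Y$. By \eqref{eq:basic},
\[
\pi(i)Q(i,j)-\sum_{x\in Y\cap D}\pi(x)S(x,Y^{\mathrm c})\le\pi^\tr(S_D-I)g=(\lambda\pi-\nu)^\tr g\le n .
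\]
The sum on the left is at most $16\phi(U)$, which proves \eqref{eq:cut}.

Now $w\le16\,\omega\pi(k)/\mu(k)$. So \eqref{eq:cut} and \eqref{eq:weighted} give $\E[w^2I_U]\lesssim V(\phi(U)+n)^2$. Similarly, \eqref{eq:basic} and $Q\le1$ give $\E[\lambda w]\lesssim n$ and $\E[\lambda^2w^2]\lesssim n^2V$. The vector $\hat A\one_U$ has at most one nonzero entry, whose size is at most $w(I_U+\lambda)$. This proves the bounds involving $U$.

For the last bound, now put $g=u_\lambda-u$ and write
\[
w\Delta_\lambda(u_\lambda)e_k=w\Delta_0(u)e_k+\lambda w(1-u(k))e_k-\hat Ag .
\]
We bound the root mean square of each term. Since $\pi(k)\le\pi_0(k)=\sum_iG(i,k)/u(i)$, Minkowski's inequality bounds the first by $16\sum_i\sigma_i/u(i)\lesssim n\sqrt V$. The second is also $\lesssim n\sqrt V$. For the third, use $g=\int_0^1\one_{\{g>t\}}\,dt$ to obtain
\[
\big(\E\|\hat Ag\|_2^2\big)^{1/2}\lesssim\sqrt V\int_0^1\big(\phi(\{g>t\})+n\big)\,dt=\sqrt V\,\big(\E[w|g(k)-g(\ell)|]+n\big).
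\]
Finally $\|g\|_\pi=\lambda\pi^\tr(\one-u)\le n$. By Lemma \ref{lem:res} and \eqref{eq:wd}, the right side is $\lesssim n^2\sqrt V$.
\end{proof}

\subsection{The random tree}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
We first show that, with probability at least $0.995$,
\begin{equation}\label{eq:short}
L_e\,(\phi(U_e)+n)\le16n\qquad\text{for every tree edge }e .
\end{equation}
An edge $e$ of a minimum spanning tree is a shortest edge across the cut defined by $U_e$. It therefore suffices to find a short edge across every nonempty $U\subseteq D$.

If $\phi(U)\le n$, an initial edge of length $1$ will do. Otherwise put $x=8n/\phi(U)$. By Lemma \ref{lem:mom} and the inequality $\min\{1,a\}\ge a-a^2$, a given sample crosses the cut with length at most $x$ with probability
\[
\E\big[I_U\min\{1,xw/N_0\}\big]\ge\frac{8n}{N_0}-\frac{Cn^2V}{N_0^2}\ge\frac{4n}{N_0},
\]
provided $C_1$ is large. The probability that some such cut has no short edge is at most $2^ne^{-4n}<0.005$. This proves \eqref{eq:short}.

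Next we show that, with probability at least $0.995$,
\begin{equation}\label{eq:long}
\sum_e\big(d(e)/L_e\big)^2\lesssim n^2,
\end{equation}
where $d(e)$ is the resistance between the ends of $e$. The initial edges contribute at most $4n$. For the $t$th sample, let $Z_t=w\,d(k,\ell)/(N_0\chi)$ be the ratio of resistance to length. By \eqref{eq:wd}, $\prob[Z_t>a]\le16n/(N_0a)$ for every $a>0$. Integrating this tail gives $\E\sum_t\min\{Z_t,z\}^2\le32nz$. Hence
\[
\prob\Big[\sum_tZ_t^2\ge z^2\Big]=\prob\Big[\sum_t\min\{Z_t,z\}^2\ge z^2\Big]\le\frac{32n}{z}.
\]
Taking $z=6400n$ proves \eqref{eq:long}.

The columns of $B$ and $\hat B$ are $L_e\bar A\one_{U_e}$ and $L_e\hat A\one_{U_e}$. There are fewer than $n$ of them, so Lemma \ref{lem:mom} and \eqref{eq:short} give the first two bounds in \eqref{eq:good}. For the third, let $\theta=B^{-1}r$ and $f=\Phi\theta$. Then $\|f\|_\pi\le16\|r\|_1$, and Lemma \ref{lem:res} gives $L_e|\theta_e|\le32\,d(e)\|r\|_1$. Now apply \eqref{eq:long}. In particular, both $\|B\|_2$ and $\|B^{-1}\|_2$ are $O(n^{3/2})$.
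\end{proof}

\subsection{The online iteration}

In this subsection $W$ is adapted at $\lambda$, we condition on a tree satisfying \eqref{eq:good}, and we put
\[
\eta=n^3\sqrt{V/N}.
\]
For a random vector $x$, write $\rms{x}=(\E\|x\|_1^2)^{1/2}$.

\begin{lem}\label{lem:solve}
The first output $f$ of \textsc{Solve}$(r,0)$ satisfies $\rms{\bar Af-r}\lesssim\eta\|r\|_1$. The second output $\bar y$ of \textsc{Solve}$(0,s)$ satisfies $(\E\|\bar y-y^*\|_\infty^2)^{1/2}\lesssim\eta\|y^*\|_\infty$, where $y^*=\bar A^{-\tr}s$.
\end{lem}

\begin{proof}
Let $z_t=(\theta_t,y_t)$ and $z^*=(B^{-1}r,\bar A^{-\tr}s)$. Then \eqref{eq:gtd} is
\[
z_{t+1}=z_t+\alpha(\hat K_tz_t-Kz^*),\qquad \hat K_t=\begin{pmatrix}0&\hat B_t^\tr\\-\hat B_t&0\end{pmatrix},\qquad K=\E\hat K_t .
\]
By \eqref{eq:good} and $V\ge n$,
\[
\E\|\hat B_t\|_F^2\le\|B\|_F^2+\E\|\hat B\|_F^2/n\le C_2n^2V=:\Sigma .
\]
Thus $\E\|(\hat K_t-K)z\|_2^2\le\E\|\hat K_tz\|_2^2\le\Sigma\|z\|_2^2$ for every fixed $z$. Also $\alpha^2\Sigma=1/J$.

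Put $a_t=\E\|z_t-z^*\|_2^2$. Since $K$ is skew-symmetric, the term linear in $\alpha$ vanishes from $a_{t+1}$, and
\[
a_{t+1}=a_t+\alpha^2\,\E\|\hat K_t(z_t-z^*)+(\hat K_t-K)z^*\|_2^2\le a_t+\frac2J\big(a_t+\|z^*\|_2^2\big).
\]
It follows that $\E\|z_t\|_2^2\lesssim\|z^*\|_2^2$ for all $t\le J$. Summing the recursion gives, with $\bar z=(\bar\theta,\bar y)$,
\[
K(\bar z-z^*)=\frac{z_J}{\alpha J}-\frac1J\sum_{t<J}(\hat K_t-K)z_t .
\]
The summands are martingale differences. Therefore
\[
\E\|B\bar\theta-r\|_2^2+\E\|B^\tr(\bar y-y^*)\|_2^2\lesssim\frac{\Sigma}{J}\|z^*\|_2^2\lesssim\frac{n^3V}{N}\|z^*\|_2^2 .
\]
If $s=0$, then $\|z^*\|_2\lesssim n\|r\|_1$, and passing from $\|\cdot\|_2$ to $\|\cdot\|_1$ costs a factor $\sqrt n$. This gives the first claim. If $r=0$, then $\|z^*\|_2\le\sqrt n\|y^*\|_\infty$. The second claim follows because every vector $h$ satisfies $|h(i)|=|\langle B^{-1}e_i,B^\tr h\rangle|\lesssim n\|B^\tr h\|_2$.
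\end{proof}

\begin{lem}\label{lem:value}
Let $M\ge N\ge C_3n^6V$, and let $f$ be the output of \textsc{Value}$(N,M)$. Let $\xi$ be the average of $w\Delta_\lambda(u_\lambda)e_k$ over the $M$ samples that are averaged in the last round. Then
\[
\rms{\bar A(f-u_\lambda)}\lesssim\eta,\qquad \rms{\bar A(f-u_\lambda)-\xi}\lesssim\eta^2 .
\]
\end{lem}

\begin{proof}
Number the rounds $j=0,\dots,j_*$, where $j_*=\lceil\log_2n\rceil+1$. Let $f_j$ be the estimate before round $j$. Put $h_j=u_\lambda-f_j$ and $x_j=\rms{\bar Ah_j}$, so that $x_0\le16n$.

Since $w\Delta_\lambda(f_j)e_k=w\Delta_\lambda(u_\lambda)e_k+\hat Ah_j$, the average computed in round $j$ is
\[
r_j=\xi_j+\bar Ah_j+\zeta_j,
\]
where $\xi_j$ and $\zeta_j$ are averages of $w\Delta_\lambda(u_\lambda)e_k$ and of $(\hat A-\bar A)h_j$. Given the past, each is an average of at least $N$ independent centered terms. By Lemma \ref{lem:mom}, $\rms{\xi_j}^2\lesssim n\cdot n^4V/N\le\eta^2$. Writing $\hat Ah_j=\hat BB^{-1}\bar Ah_j$ and using \eqref{eq:good},
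\[
\rms{\zeta_j}^2\lesssim n\cdot n^3V\cdot n^2x_j^2/N=\eta^2x_j^2 .
\]

Now $\bar Ah_{j+1}+\xi_j=-\zeta_j+\big(r_j-\bar A(f_{j+1}-f_j)\big)$. Apply Lemma \ref{lem:solve} conditionally on $r_j$. Since $\eta\le1$, we obtain
\[
\rms{\bar Ah_{j+1}+\xi_j}\le C\eta(x_j+\eta),\qquad x_{j+1}\le C\eta(x_j+1).
\]
Take $C_3$ large enough that $C\eta\le1/2$. Then $x_1\lesssim n\eta$ and $x_{j+1}\le x_j/2+C\eta$. Hence $x_{j_*}\lesssim\eta$. The two displayed inequalities at $j=j_*$ prove the lemma.
\end{proof}

\subsection{Continuation and completion of the proofs}

\begin{lem}\label{lem:cont}
At $\lambda=n$ we have $1/2\le(n+1)\pi_\lambda\le3$. If Step 2(c) replaces $\lambda$ by $\lambda'$, then $\pi_{\lambda'}$ is within a factor $4$ of $\pi_\lambda$.
\end{lem}

\begin{proof}
At $\lambda=n$ we have $u_\lambda\ge\lambda/(1+\lambda)$. With \eqref{eq:basic}, this gives $1/2\le\nu\le2$ and $\pi^\tr\one\le1$. The first claim follows from $(n+1)\pi=\nu+S_D^\tr\pi$.

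For the second claim, keep $\nu=1/u_\lambda$ fixed and define $p(s)=A_s^{-\tr}\nu$, so that $p(\lambda)=\pi_\lambda$. Since $A_{\lambda'}^{-1}\ge0$, it suffices to show two things: $u_{\lambda'}$ is within a factor $2$ of $u_\lambda$, and $p(\lambda)\le p(\lambda')\le2p(\lambda)$. The formula
\[
p(s)=\int_0^\infty e^{-st}\,e^{-t(I-S_D)^\tr}\nu\,dt
\]
has a nonnegative integrand, so each entry of $p$ is decreasing and log-convex. We will also use the resolvent identity
\begin{equation}\label{eq:resolvent}
p(s)=A_\lambda^{-\tr}\big(\nu+(\lambda-s)p(s)\big).
\end{equation}

Suppose $\lambda'=(1-\gamma)\lambda$. Because $0<u_s\le2$,
\[
|s\,\partial_su_s|=|sA_s^{-1}(\one-u_s)|\le sA_s^{-1}\one\le u_s .
\]
So $u_s$ is within a factor $2$ of $u_\lambda$ for $s\in[\lambda/2,\lambda]$. At $s=\lambda/2$ we have $s\,p(s)^\tr\one\le\nu^\tr u_s\le2n$, and hence $(\lambda-s)p(s)\le4n\nu$. By \eqref{eq:resolvent}, $p(\lambda/2)\le5n\,p(\lambda)$. Log-convexity gives $p(\lambda')\le(5n)^{2\gamma}p(\lambda)=2p(\lambda)$.

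Suppose instead that $\lambda'=0$ and $\lambda\le1/(2nH^2)$. Since $G\one\le H$, we have $u\le u_\lambda\le u+\lambda H\le2u$. Also $\lambda\,p(0)^\tr\one=\lambda\,\nu^\tr G\one\le\lambda nH^2\le1/2$, so $\lambda p(0)\le\nu$. Then \eqref{eq:resolvent} gives $p(0)\le2p(\lambda)$.
\end{proof}

\begin{lem}\label{lem:vote}
Let $x>0$ be unknown and let $a>0$ be given. Suppose $z_1,\dots,z_q$ are independent, and each lies in $[e^{-a}x,e^ax]$ with probability at least $0.9$. There is a one-pass rule with $O(1)$ registers that returns a positive number, which is within a factor $e^{3a}$ of $x$ with probability at least $1-e^{-q/50}$.
\end{lem}

\begin{proof}
Replace nonpositive values by $1$, and round each $\log z_t$ down to a multiple of $2a$. Pass the rounded values to the Misra--Gries algorithm with nine counters \cite{MG}. Its counts never exceed the true frequencies, and fall short of them by at most $q/10$. Return the exponential of the value with the largest count.

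By Hoeffding's inequality, with the stated probability at least $0.8q$ of the $z_t$ lie in $[e^{-a}x,e^ax]$. These accurate values round to at most two grid points, so one of those points has a count of at least $0.3q$. A grid point that receives no accurate value has a count of at most $0.2q$. The winner is therefore within $2a$ of the logarithm of an accurate value.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sharp}]
\emph{The weights stay adapted.} Since $\mu\ge1/(2V)$, a Chernoff bound shows that $\hat\mu$ is within a factor $2$ of $\mu$ with probability at least $1-\delta/2$. By Lemma \ref{lem:cont}, the initial $W$ is then adapted at $\lambda=n$.

Suppose $W$ is adapted at the start of a pass through Step 2. Take $C_3$ large, so that $\eta$ is a small constant. By Theorem \ref{thm:tree}, Lemma \ref{lem:value}, \eqref{eq:readout} and Markov's inequality, each run of \textsc{Value} is within a factor $e^{1/5}$ of $u_\lambda$ with probability at least $0.9$. A successful vote with $a=1/5$ makes $\hat u$ within a factor $2$ of $u_\lambda$.

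Put $y^*=\bar A^{-\tr}(1/\hat u)$. Then $\mu Wy^*=A_\lambda^{-\tr}(1/\hat u)$ is within a factor $2$ of $\pi_\lambda$, so $1/32\le y^*\le32$. By Theorem \ref{thm:tree} and Lemma \ref{lem:solve}, each run of \textsc{Weight} is within a factor $e^{1/5}$ of $y^*$ with probability at least $0.9$. After a successful vote with $a=1/5$, the vector $\mu W\hat y$ is within a factor $4$ of $\pi_\lambda$. By Lemma \ref{lem:cont}, it is within a factor $16$ of $\pi_{\lambda'}$. So the new weights are adapted at $\lambda'$.

There are $O(\log n\log H)$ passes. By Lemma \ref{lem:vote} and a union bound over passes and states, the probability that a first failure occurs in some vote, including the vote in Step 3, is at most $\delta/2$.

\emph{The final error.} Suppose $W$ is adapted at $0$, and consider a call to \textsc{Value}$(N,M)$ whose tree satisfies \eqref{eq:good}. Lemma \ref{lem:value} and \eqref{eq:readout} give
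\[
f(i)-u(i)=(\bar A^{-1}\xi)(i)+E_i,\qquad \E[E_i^2]^{1/2}\lesssim\frac{n^6V}{N}\,u(i).
\]
The weights $W$ cancel in the first term. That term is the average of $M$ independent copies of $\omega G(i,k)\Delta_0(u)/\mu(k)$, so it has mean zero and variance $\sigma_i^2/M$. This proves the error bound in Theorem \ref{thm:sharp}, where $\mathcal G$ is the event that the final weights are adapted at $0$ and the final tree satisfies \eqref{eq:good}.

With the choices of $N$ and $M$ in Step 3, Chebyshev's inequality shows that, for each $i$, each run puts $f(i)$ within a factor $e^{\eps/6}$ of $u(i)$ with probability at least $0.9$. A vote with $a=\eps/6$ gives the accuracy claimed in Theorem \ref{thm:main}.

\emph{Resources.} A call to \textsc{Value}$(N,M)$ uses $M+O(N\log n)$ samples, and a call to \textsc{Weight} uses $O(N)$. Multiplying by the numbers of passes and repetitions gives the stated sample sizes.

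A product with $\Phi$ or $\Phi^\tr$ takes one traversal of the tree, and each sample contributes to $\hat Af$ and $\hat A^\tr y$ in $O(1)$ operations. A step of \eqref{eq:gtd} therefore takes $O(n)$ time and memory for $n$ samples. To build a tree, keep the current minimum spanning tree and a buffer of $n$ new edges, and recompute the tree whenever the buffer is full. A discarded edge is longest on some cycle, so it is never needed again. This takes $O(n)$ memory and $O(N_0\log n)$ operations in all, which is $O(N)$. The votes take $O(n)$ memory and $O(n)$ operations per run.
\end{proof}

\begin{rem*}[Word size]
The theorems count real numbers, but the method does not rely on unbounded precision. Let $M_*$ be the sample size in Theorem \ref{thm:main}. If $O(n)$ operations per sample are allowed, it is enough to retain $O(n\log M_*)$ bits between samples, as follows.

Round tree lengths up to powers of two, which changes only the constant in \eqref{eq:short}. The lengths, the weights and the voted estimates are then described by integer exponents, counts and grid indices. Store $f$ through its tree coordinates $\Phi^{-1}f$, and accumulate $\hat B\theta$ and $\hat B^\tr y$ directly. By Lemmas \ref{lem:solve} and \ref{lem:value} and their proofs, when $W$ is adapted and \eqref{eq:good} holds, every stored number has second moment at most a fixed power of $M_*$. Capping the numbers at a larger fixed power therefore adds less than $0.01$ to the failure probability of a run.

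Finally, round the real entries to multiples of $M_*^{-c}$. A rounding error in \eqref{eq:gtd} is propagated by the later matrices $I+\alpha\hat K_t$, which are independent of it. Each of them increases its mean square by a factor of at most $1+1/J$. For a large enough constant $c$, the total effect is absorbed by the term $\eta^2\ge1/M_*$ in Lemma \ref{lem:value}, and is equally negligible in \textsc{Weight}.
\end{rem*}

\end{document}
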